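\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\ppfl}{\texttt{PPFL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\rms}[1]{\Vert #1\Vert_{\mathrm{rms}}}

\title{A Short Convergence Proof for\\ Population Personalized Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \ppfl{} framework of Di, Yang, Ye and Chang trains personalized models by choosing at random between a round of federated averaging and a mirror descent step. Its convergence theorem was proved through four lemmas and two imported inequalities. In this paper, we give a self-contained proof with one short lemma for each kind of round. The main simplification is to study the gradient computed by a random client at a random local step. Its root mean square satisfies one linear inequality, which replaces both the recursion for the client drift and the separate estimate of the server step. The proof allows larger step sizes and gives smaller constants. It yields the printed bound whenever the smoothness constant $L_1$ is at most one. In general, the printed bound is missing a factor $L_1$ in one term, and its norm must be read client by client, as in the original proof. Two examples show that the statement is false without either correction.
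\end{abstract}

\section{Introduction}\label{sec:intro}

Personalized federated learning fits a model for each of many clients whose data stay on their own devices. In the \ppfl{} framework of \citet{di2025}, the clients share a few canonical models, and each client mixes them according to its own membership vector. Training uses a random block coordinate descent (RBCD) algorithm. Depending on a coin flip, a round consists of either a) several local stochastic gradient steps on the shared parameters followed by averaging, as in \texttt{FedAvg} \citep{mcmahan2017}, or b) one mirror descent step on the membership vectors.

The main theorem of that paper (Theorem 3.1, called Theorem 2 in its supplement) bounds the expected stationarity error of this algorithm on non-convex problems. However, its proof is long. Three of its four lemmas concern rounds of the first kind, in which gradients are evaluated at local iterates that have drifted away from the server's model. We show that one scalar inequality handles these rounds.

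\subsection{Related Work}

We know of no other proof of this theorem. Three lines of work supply the tools for its two kinds of rounds.

\textbf{Drift recursions}. The usual analysis of \texttt{FedAvg} with $E$ local steps tracks the mean squared distance $D_\tau$ from the $\tau$-th local iterate to the server's model. It derives a recursion
\[
D_{\tau+1}\le \bigl(1+\mathcal{O}(1/E)\bigr)D_\tau+\text{error},
\]
unrolls it, and substitutes the result into a descent inequality \citep{karimireddy2020,pillutla2022}. \citet{di2025} take this route, with a further lemma for the length of the server step. Recent analyses in more general settings also contain a separate drift lemma \citep{morishita2026,wang2026}.

\textbf{Absorption arguments}. One can avoid unrolling by bounding $\sum_\tau D_\tau$ by a small multiple of itself plus an error, and then rearranging. This appears in \citet{wang2020}, \citet[Lemma 9]{mishchenko2020}, and \citet{horvath2022}. It is the closest precedent for our argument, and we take the idea of absorption from it. Although it shortens the drift lemma, that lemma must still be combined with estimates of the bias and the size of the server step. We also use the remark of \citet{pillutla2022} that the gradient of a random client is a stochastic gradient whose variance is the gradient diversity.

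\textbf{Stochastic mirror descent}. For non-convex constrained problems, \citet{ghadimi2016} compare the stochastic mirror step with the exact one, and \citet{dang2015} treat randomly chosen blocks. Our treatment of the membership vectors follows this comparison, as does that of \citet{di2025}. \citet{fatkhullin2024} remove the resulting noise floor by means of a Moreau envelope, but their theorem concerns a single block without local steps and a narrower range of step sizes.

\subsection{Contribution}

We apply absorption to the gradients instead of the drift. Let $B$ be the root mean square of the stochastic gradient used by a random client at a random local step, and let $\eta$ be the total step size of the round. In root mean square, both the local iterate and the server's model move by at most $\eta B$. Hence the drift changes the gradient by at most $\eta L_1B$, and, in the notation of Section~\ref{sec:algorithm},
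\begin{equation}\label{eq:idea}
B\le\sqrt{\Vert\nabla_\theta F\Vert^2+\delta^2+\sigma_1^2}+\eta L_1B .
\end{equation}
This controls the drift, the bias, and the server step together. The consequences are as follows.
\begin{itemize}
\item \textbf{Simplicity}: Eq.~\eqref{eq:idea} and one use of smoothness replace Lemmas O1, O3, and O4 of \citet{di2025}. For the membership vectors, we keep the known argument but read both imported inequalities off one calculation with the explicit update. No convergence result or lemma from the literature is assumed.
\item \textbf{Strength}: Under the same assumptions, the step size limit $1/(32EL_1)$ becomes $1/(16L_1)$. The coefficient $2(M+1)$ of the membership noise, where $M$ is the number of clients, becomes at most $9/4$.
\item \textbf{Precision}: We identify two places where the printed statement differs from its original proof, and show that it must be corrected in both.
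\end{itemize}

\section{Population Personalized Federated Learning}\label{sec:model}

We recall the problem of \citet{di2025}. Client $i\in[M]=\{1,\dots,M\}$ has a loss $f_i$ and a weight $p_i\ge0$, with $\sum_ip_i=1$. The variables form two blocks:
\begin{itemize}
\item the unconstrained vector $\theta$, which contains the $K$ canonical models and any common layers;
\item the stacked membership vectors $\bC=(\bc_1,\dots,\bc_M)$, each in the probability simplex $\Delta^K\subset\R^K$.
\end{itemize}
Let $\bW=(w_{ij})$ be the affinity matrix of the clients. As in the original analysis, it is symmetric and positive semi-definite. Let $\mathbf{D}$ be diagonal with $d_{ii}=\sum_jw_{ij}$, and put $\bL=(\mathbf{D}-\bW)\otimes\bI$. For $\lambda\ge0$ and $\bz=(\theta,\bC)$, the objective is
\begin{equation}\label{eq:objective}
F(\bz)=\sum_{i=1}^Mp_if_i(\theta,\bc_i)+\lambda\,\bC^\top\bL\bC .
\end{equation}
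It is assumed to be bounded below by $F^*$. Unmarked norms are Euclidean, so $\Vert p\Vert^2=\sum_ip_i^2\le1$.

\section{Algorithm for \ppfl}\label{sec:algorithm}

This section recalls the RBCD algorithm and then states its convergence theorem.

\subsection{Algorithm Design}

Fix a starting point $\bz^0$, step sizes $\eta_0,\dots,\eta_{T-1}$, a number $E\ge1$ of local steps, and probabilities $\rho_1+\rho_2=1$. In round $t$, write $(\theta,\bC)=\bz^t$ and $\eta=\eta_t$. The server independently chooses block $h$ with probability $\rho_h$ and obtains $\bz^{t+1}$ by updating only that block.

For $h=1$, each client starts at $\theta_{i,0}=\theta$. With $g_{i,\tau}$ a stochastic estimate of $\nabla_\theta f_i(\theta_{i,\tau},\bc_i)$, the update is
\begin{equation}\label{eq:theta}
\theta_{i,\tau+1}=\theta_{i,\tau}-\frac{\eta}{E}\,g_{i,\tau}\quad(0\le\tau<E),
\qquad
\theta^+=\theta-\frac{\eta}{E}\sum_{i=1}^M\sum_{\tau=0}^{E-1}p_i\,g_{i,\tau}.
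\end{equation}

For $h=2$, let $\widehat\nabla_{\bc}f_i$ be a stochastic estimate of $\nabla_{\bc}f_i(\theta,\bc_i)$. Each membership vector takes the entropic mirror step
\begin{equation}\label{eq:c}
\bc_i^+=P_\eta\bigl(\bc_i,\;p_i\widehat\nabla_{\bc}f_i+2\lambda(\bL\bC)_i\bigr),
\qquad
P_\eta(\bc,q)_k=\frac{c_ke^{-\eta q_k}}{\sum_{l}c_le^{-\eta q_l}} .
\end{equation}
With an exact gradient, the second argument of $P_\eta$ is $\nabla_{\bc_i}F(\theta,\bC)$.

Finally, the output is $\bz^{t'}$, where the independent index $t'\in\{0,\dots,T-1\}$ equals $t$ with probability proportional to
\begin{equation}\label{eq:weights}
\pi_t=\eta_t\min\bigl\{\rho_1(1-4\eta_tL_1),\;\rho_2(1-\eta_tL_2/2)\bigr\}.
\end{equation}
Here $L_1$ and $L_2$ are the smoothness constants below. We require $\sum_t\pi_t>0$ so that the output is defined.

\subsection{Convergence Analysis}\label{sec:convergence}

The three assumptions are those of \citet{di2025}.

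\begin{assumption}[Smoothness]\label{as:smooth}
For all $i$ and $\bc\in\Delta^K$, the gradient of $f_i(\cdot,\bc)$ is $L_1$-Lipschitz. For all $i$ and $\theta$, the function $\phi_i(\bc)=p_if_i(\theta,\bc)+\lambda d_{ii}\Vert\bc\Vert^2$ satisfies $\Vert\nabla\phi_i(\bc)-\nabla\phi_i(\bc')\Vert_\infty\le L_2\Vert\bc-\bc'\Vert_1$ on $\Delta^K$.
\end{assumption}

\begin{assumption}[Gradient Noise]\label{as:noise}
Given the past, each gradient estimate is unbiased. Its mean squared error is at most $\sigma_1^2$ for $\nabla_\theta f_i$ and at most $\sigma_2^2$ for $\nabla_{\bc}f_i$.
\end{assumption}

\begin{assumption}[Gradient Diversity]\label{as:diversity}
At every feasible point, $\sum_ip_i\Vert\nabla_\theta f_i(\theta,\bc_i)-\nabla_\theta F(\theta,\bC)\Vert^2\le\delta^2$.
\end{assumption}

Stationarity is measured by the gradient in $\theta$ and by the exact mirror step in $\bC$:
\begin{equation}\label{eq:criterion}
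\Vert G^t\Vert^2=\Vert\nabla_\theta F(\bz^t)\Vert^2+\sum_{i=1}^M\Vert\mathcal{G}_i(\bz^t,\eta_t)\Vert_1^2,
\qquad
\mathcal{G}_i(\bz,\eta)=\frac{\bc_i-P_\eta(\bc_i,\nabla_{\bc_i}F(\bz))}{\eta}.
\end{equation}

\begin{remark}\label{rem:norm}
\citet{di2025} write the sum in Eq.~\eqref{eq:criterion} as the squared $\ell_1$ norm of the stacked vector. The last display in the proof of their Lemma O2 shows that the quantity they bound is $\sum_i\Vert\mathcal{G}_i\Vert_1^2$. The literal reading $(\sum_i\Vert\mathcal{G}_i\Vert_1)^2$ costs at most a factor $M$, by the Cauchy--Schwarz inequality. Section~\ref{sec:ex-norm} shows that a factor of this order cannot be avoided.
\end{remark}

We can now state the theorem, whose proof is in Appendix~\ref{sec:proof}. Put $\Delta_F=F(\bz^0)-F^*$ and $\bar G=G^{t'}$. Sums over $t$ run from $0$ to $T-1$ unless marked otherwise.

\begin{theorem}\label{thm:main}
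Let Assumptions~\ref{as:smooth}--\ref{as:diversity} hold, and let $0<\eta_t\le\min\{\frac1{16L_1},\frac2{L_2}\}$ for all $t$. Then
\begin{equation}\label{eq:main}
\E\Vert\bar G\Vert^2\le
\frac{\frac32\Delta_F+\frac94\rho_2\Vert p\Vert^2\sigma_2^2\sum_t\eta_t+\rho_1L_1(\sigma_1^2+\delta^2)\sum_t\eta_t^2}{\sum_t\pi_t}.
\end{equation}
\end{theorem}

For comparison, the bound printed in \citet[Theorem 3.1]{di2025}, for $\eta_t=\min\{\frac1{32EL_1},\frac2{L_2}\}$, is
\begin{equation}\label{eq:printed}
\E\Vert\bar G\Vert^2\le
\frac{2\Delta_F+2\rho_2(M+1)\sigma_2^2\sum_t\eta_t+\rho_1(\sigma_1^2+\delta^2)\sum_{t=0}^{T}\eta_t^2}{\sum_t\pi_t}.
\end{equation}
Term by term, Eq.~\eqref{eq:main} implies Eq.~\eqref{eq:printed} when $L_1\le1$. For every $L_1$, it implies Eq.~\eqref{eq:printed} with the last term of the numerator multiplied by $L_1$.

\begin{remark}\label{rem:factor}
No proof can remove this factor, since Eq.~\eqref{eq:printed} has a counterexample for every $L_1>9/4$ (Section~\ref{sec:ex-factor}). The factor is present in the one-round estimate of the original proof, where it would lead to the coefficient $2L_1$, and is lost in the following line. Moreover, dividing $F$ by $L_1$ and multiplying the step sizes by $L_1$ makes the smoothness constant one without changing the iterates. Hence Eq.~\eqref{eq:printed} holds for every instance after this change of units.
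\end{remark}

The rates obtained by \citet{di2025} for this algorithm follow directly.

\begin{corollary}\label{cor:rate}
Let Assumptions~\ref{as:smooth}--\ref{as:diversity} hold, and let $\rho=\min\{\rho_1,\rho_2\}>0$. If $\eta_t=1/\sqrt T$ and $T\ge\max\{256L_1^2,L_2^2\}$, then
\[
\E\Vert\bar G\Vert^2\le\frac{3\Delta_F+2\rho_1L_1(\sigma_1^2+\delta^2)}{\rho\sqrt T}+\frac{9\rho_2\Vert p\Vert^2\sigma_2^2}{2\rho}.
\]
If instead $\sigma_1=\sigma_2=\delta=0$ and $\eta_t=\eta\le\min\{\frac1{16L_1},\frac1{L_2}\}$, then $\E\Vert\bar G\Vert^2\le3\Delta_F/(\rho\eta T)$.
\end{corollary}

Both claims follow by inserting $\pi_t\ge\rho\eta_t/2$ into Eq.~\eqref{eq:main}. With equal client weights, the noise floor is of order $\sigma_2^2/M$, compared with $M\sigma_2^2$ in Eq.~\eqref{eq:printed}.

\section{Examples}\label{sec:examples}

In this section, we justify Remarks~\ref{rem:norm} and~\ref{rem:factor}. Neither example is needed for the proof of Theorem~\ref{thm:main}. Both use $\lambda=0$, $E=1$, $\rho_1=\rho_2=\frac12$, and $L_2=L_1$. The printed step size is then $\eta=1/(32L_1)$, and $\pi_t=7\eta/16$.

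\subsection{The Smoothness Factor}\label{sec:ex-factor}

\textbf{Setup.} Let $M=K=1$, $f_1=L_1\theta^2/2$ with $\theta\in\R$, and $\theta^0=0$. The gradient estimate is $L_1\theta$ plus an independent uniform sign. Thus $\sigma_1=1$ and $\Delta_F=\sigma_2=\delta=0$.

\textbf{Evaluation.} The numbers $m_t=\E\Vert G^t\Vert^2=\E(L_1\theta^t)^2$ satisfy
\[
m_{t+1}=\tfrac12m_t+\tfrac12\Bigl[\bigl(\tfrac{31}{32}\bigr)^2m_t+\bigl(\tfrac1{32}\bigr)^2\Bigr].
\]
Hence $m_t\to1/63$, and so $\E\Vert\bar G\Vert^2\to1/63$ as $T\to\infty$. The right side of Eq.~\eqref{eq:printed} tends to $8\eta/7=1/(28L_1)$, which is smaller when $L_1>9/4$. The right side of Eq.~\eqref{eq:main} equals $1/28$.

\subsection{The Choice of Norm}\label{sec:ex-norm}

\textbf{Setup.} Let $K=2$, $T=1$, $p_i=1/M$, $f_i=Mc_{i1}$, and $\bc_i^0=(\frac12,\frac12)$, with exact gradients. The assumptions hold with $L_1=L_2=1$ and $\sigma_1=\sigma_2=\delta=0$, and $\Delta_F=M/2$.

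\textbf{Evaluation.} Every client has $\Vert\mathcal{G}_i\Vert_1=\kappa$, where $\kappa=32\tanh(1/64)$. Under the literal reading of the norm, the left side of Eq.~\eqref{eq:printed} would be $\kappa^2M^2$. Its right side is $512M/7$, so their ratio grows linearly in $M$.

\section{Conclusion}

The convergence theorem for \ppfl{} follows from two elementary descent estimates and a telescoping sum. For the shared parameters, it suffices to bound the root mean square of one randomly chosen gradient.

The argument has limitations. Like the original theorem, it gains nothing from averaging the noise $\sigma_1^2$ over clients and local steps, which finer analyses of \texttt{FedAvg} do exploit. It keeps a noise floor when $\sigma_2>0$. It also places $\delta^2$ at the same order as $\sigma_1^2$, so it does not recover the finer dependence on $\delta$ that \citet{di2025} state separately for their alternating variant.

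\begin{thebibliography}{99}

\bibitem[Dang and Lan(2015)]{dang2015}
C.~D. Dang and G.~Lan.
\newblock Stochastic block mirror descent methods for nonsmooth and stochastic optimization.
\newblock \emph{SIAM Journal on Optimization}, 25(2):856--881, 2015.

\bibitem[Di et~al.(2025)]{di2025}
H.~Di, Y.~Yang, H.~Ye, and X.~Chang.
\newblock PPFL: A personalized federated learning framework for heterogeneous population.
\newblock \emph{INFORMS Journal on Computing}, 2025. doi:10.1287/ijoc.2023.0376. Statements and numbering refer to arXiv:2310.14337.

\bibitem[Fatkhullin and He(2024)]{fatkhullin2024}
I.~Fatkhullin and N.~He.
\newblock Taming nonconvex stochastic mirror descent with general Bregman divergence.
\newblock In \emph{Artificial Intelligence and Statistics}, 2024. arXiv:2402.17722.

\bibitem[Ghadimi et~al.(2016)]{ghadimi2016}
S.~Ghadimi, G.~Lan, and H.~Zhang.
\newblock Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization.
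\newblock \emph{Mathematical Programming}, 155:267--305, 2016. arXiv:1308.6594.

\bibitem[Horv\'ath et~al.(2022)]{horvath2022}
S.~Horv\'ath, M.~Sanjabi, L.~Xiao, P.~Richt\'arik, and M.~Rabbat.
\newblock FedShuffle: Recipes for better use of local work in federated learning.
\newblock arXiv:2204.13169, 2022.

\bibitem[Karimireddy et~al.(2020)]{karimireddy2020}
S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~Reddi, S.~Stich, and A.~T. Suresh.
\newblock SCAFFOLD: Stochastic controlled averaging for federated learning.
\newblock In \emph{International Conference on Machine Learning}, 2020.

\bibitem[McMahan et~al.(2017)]{mcmahan2017}
B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y~Arcas.
\newblock Communication-efficient learning of deep networks from decentralized data.
\newblock In \emph{Artificial Intelligence and Statistics}, pages 1273--1282, 2017.

\bibitem[Mishchenko et~al.(2020)]{mishchenko2020}
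K.~Mishchenko, A.~Khaled, and P.~Richt\'arik.
\newblock Random reshuffling: Simple analysis with vast improvements.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2020. arXiv:2006.05988.

\bibitem[Morishita(2026)]{morishita2026}
G.~Morishita.
\newblock Who trains matters: Federated learning under enrollment and participation selection biases.
\newblock arXiv:2604.26604, 2026.

\bibitem[Pillutla et~al.(2022)]{pillutla2022}
K.~Pillutla, K.~Malik, A.~Mohamed, M.~Rabbat, M.~Sanjabi, and L.~Xiao.
\newblock Federated learning with partial model personalization.
\newblock In \emph{International Conference on Machine Learning}, pages 17716--17758, 2022.

\bibitem[Wang et~al.(2020)]{wang2020}
J.~Wang, Q.~Liu, H.~Liang, G.~Joshi, and H.~V. Poor.
\newblock Tackling the objective inconsistency problem in heterogeneous federated optimization.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2020.

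\bibitem[Wang et~al.(2026)]{wang2026}
Z.~Wang, K.~Huang, K.~H. Johansson, and S.~Pu.
\newblock On federated averaging with partial participation under a general variance condition.
\newblock arXiv:2611.14239, 2026.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first bound the expected change of $F$ under each block update, and then average over the choice of block. In both lemmas we condition on the past, so the current point $\bz=(\theta,\bC)$ is fixed. We use the standard quadratic bound, obtained by integrating along a segment: if $\nabla\phi$ is $L$-Lipschitz from a norm $|\cdot|$ to its dual on a convex set, then
\begin{equation}\label{eq:quadratic}
\phi(y)\le\phi(x)+\langle\nabla\phi(x),y-x\rangle+\tfrac L2|y-x|^2 .
\end{equation}

\begin{lemma}\label{lem:theta}
If $a:=\eta L_1\le\frac1{16}$, then the update in Eq.~\eqref{eq:theta} satisfies
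\[
\E F(\theta^+,\bC)-F(\bz)\le-\tfrac23\eta\Bigl[(1-a)\Vert\nabla_\theta F(\bz)\Vert^2-a(\sigma_1^2+\delta^2)\Bigr].
\]
\end{lemma}

\begin{proof}
Suppress the fixed membership vectors. Put $g=\nabla_\theta F(\bz)$ and $R^2=\Vert g\Vert^2+\delta^2+\sigma_1^2$, and write $\rms{X}=(\E\Vert X\Vert^2)^{1/2}$. Draw a client $I$ with law $p$ and a uniform step $J\in\{0,\dots,E-1\}$, independently of each other and of the algorithm. Set
\[
\hat g=g_{I,J},\qquad B=\rms{\hat g}.
\]
Here $B$ is finite, because each local step preserves square integrability. The step $\theta^+-\theta$ is the average of $-\eta\hat g$ over $(I,J)$, and $\Vert\theta_{I,J}-\theta\Vert\le\frac\eta E\sum_{\tau<E}\Vert g_{I,\tau}\Vert$. By Jensen's inequality,
\begin{equation}\label{eq:move}
\rms{\theta^+-\theta}\le\eta B,\qquad\rms{\theta_{I,J}-\theta}\le\eta B .
\end{equation}
Now split
\[
\hat g=g+\underbrace{\nabla f_I(\theta)-g}_{\zeta}
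+\underbrace{\hat g-\nabla f_I(\theta_{I,J})}_{\nu}
+\underbrace{\nabla f_I(\theta_{I,J})-\nabla f_I(\theta)}_{e}.
\]
The term $\zeta$ is a function of $I$ with mean zero, and $\nu$ has mean zero given $I$. So $g$, $\zeta$, and $\nu$ are orthogonal in mean square, and Assumptions~\ref{as:noise} and~\ref{as:diversity} give $\rms{g+\zeta+\nu}\le R$. Assumption~\ref{as:smooth} and Eq.~\eqref{eq:move} give $\rms{e}\le aB$. Therefore
\begin{equation}\label{eq:self}
B\le R+aB,\qquad\Vert\E\hat g-g\Vert=\Vert\E e\Vert\le aB .
\end{equation}
Since $\E[\theta^+-\theta]=-\eta\,\E\hat g$, Eqs.~\eqref{eq:quadratic}--\eqref{eq:self} and the inequality $xy\le\frac13x^2+\frac34y^2$ yield
\[
\frac{\E F(\theta^+,\bC)-F(\bz)}{\eta}
\le-\Vert g\Vert^2+aB\Vert g\Vert+\tfrac a2B^2
\le-\tfrac23\Vert g\Vert^2+a\bigl(\tfrac12+\tfrac34a\bigr)B^2 .
\]
For $a\le\frac1{16}$ we have $\frac12+\frac34a\le\frac23(1-a)^2$. As $(1-a)B\le R$, the last term is at most $\frac23aR^2$.
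\end{proof}

\begin{lemma}\label{lem:c}
If $b:=\eta L_2/2\le1$, then the update in Eq.~\eqref{eq:c} satisfies
\[
\E F(\theta,\bC^+)-F(\bz)\le-\tfrac23\eta\Bigl[(1-b)\sum_{i=1}^M\Vert\mathcal{G}_i(\bz,\eta)\Vert_1^2-\tfrac94\Vert p\Vert^2\sigma_2^2\Bigr].
\]
\end{lemma}

\begin{proof}
The function $F(\theta,\cdot)$ is $\sum_i\phi_i(\bc_i)$ plus the concave term $-\lambda\bC^\top(\bW\otimes\bI)\bC$, which lies below its tangent planes. With $u_i=(\bc_i-\bc_i^+)/\eta$, Eq.~\eqref{eq:quadratic} therefore gives
\begin{equation}\label{eq:sum}
F(\theta,\bC^+)-F(\bz)\le\eta\sum_{i=1}^M\Bigl(b\Vert u_i\Vert_1^2-\langle\nabla_{\bc_i}F(\bz),u_i\rangle\Bigr).
\end{equation}

Fix $i$, and let $x=P_\eta(\bc_i,q)$ and $y=P_\eta(\bc_i,q')$ for any $q,q'$. Both are probability vectors with the same support as $\bc_i$. On this support, $\log(y_k/x_k)-\eta(q_k-q'_k)$ does not depend on $k$. Summing over the support, we get
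\begin{equation}\label{eq:coco}
\eta\langle q-q',y-x\rangle=\sum_k(y_k-x_k)\log\frac{y_k}{x_k}
\ge\sum_k\frac{2(y_k-x_k)^2}{x_k+y_k}\ge\Vert y-x\Vert_1^2 .
\end{equation}
The two steps are the classical ones: the logarithmic mean is at most the arithmetic mean, and the Cauchy--Schwarz inequality applies with $\sum_k(x_k+y_k)=2$.

Write $g=\nabla_{\bc_i}F(\bz)$, $u=u_i$, $v=\mathcal{G}_i(\bz,\eta)$, and $r=u-v$. Then $\bc_i^+=P_\eta(\bc_i,g+s)$, where $\E s=0$ and $\E\Vert s\Vert^2\le p_i^2\sigma_2^2$. The entries of $r$ sum to zero, so $\Vert r\Vert^2\le\Vert r\Vert_\infty\Vert r\Vert_1\le\frac12\Vert r\Vert_1^2$. Apply Eq.~\eqref{eq:coco} with $q=g+s$, first for $q'=0$ and then for $q'=g$:
\[
\Vert u\Vert_1^2\le\langle g+s,u\rangle,
\qquad
\Vert r\Vert_1^2\le\langle s,r\rangle\le\tfrac1{\sqrt2}\Vert s\Vert\,\Vert r\Vert_1 .
\]
In particular, $\Vert r\Vert_1^2$ and $\langle s,r\rangle$ are both at most $\frac12\Vert s\Vert^2$. Using $\Vert v\Vert_1^2\le\frac32\Vert u\Vert_1^2+3\Vert r\Vert_1^2$ and $0\le1-b\le1$, we obtain
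\begin{align*}
b\Vert u\Vert_1^2-\langle g,u\rangle
&\le-(1-b)\Vert u\Vert_1^2+\langle s,r\rangle+\langle s,v\rangle\\
&\le-\tfrac23(1-b)\Vert v\Vert_1^2+\tfrac32\Vert s\Vert^2+\langle s,v\rangle .
\end{align*}
The last term has mean zero because $v$ is fixed. Taking expectations in Eq.~\eqref{eq:sum} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Average Lemmas~\ref{lem:theta} and~\ref{lem:c} with weights $\rho_1$ and $\rho_2$, and take the expectation over the past. By Eq.~\eqref{eq:weights}, $\pi_t$ is at most both $\rho_1\eta_t(1-\eta_tL_1)$ and $\rho_2\eta_t(1-\eta_tL_2/2)$. Hence
\[
\pi_t\,\E\Vert G^t\Vert^2\le\tfrac32\bigl(\E F(\bz^t)-\E F(\bz^{t+1})\bigr)
+\tfrac94\rho_2\Vert p\Vert^2\sigma_2^2\,\eta_t+\rho_1L_1(\sigma_1^2+\delta^2)\,\eta_t^2 .
\]
Each $\E F(\bz^t)$ is finite, since $F\ge F^*$ and the lemmas bound its increase in each round. Sum over $t$, use $F(\bz^T)\ge F^*$, and divide by $\sum_t\pi_t$. The left side becomes $\E\Vert\bar G\Vert^2$, which proves Eq.~\eqref{eq:main}.
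\end{proof}

\end{document}
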